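# Trailing Posteriors: Convergence of Online Hebbian/Anti-Hebbian Learning in Nonlinear Competitive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with Hebbian excitation and anti-Hebbian inhibition learn clusters, sparse codes and non-negative factors from a stream, using only local updates. In simulations they converge when inhibition adapts faster than excitation, and they can fail otherwise. Existing proofs treat the averaged dynamics of linear or smooth networks, or require widely separated learning rates. Here we prove the observed rule for the online algorithm itself. If every anti-Hebbian synapse adapts at least as fast as every Hebbian synapse, the weights approach the set of equilibria almost surely. This holds for every bounded input distribution, for saturating or leaky neurons, and for both soft and hard competition. Under a strict ordering, an equilibrium defect decreases as $n^{-1/2}$ after $n$ examples, uniformly in the temperature. The condition is sharp: every reversal of the two rates makes a two-neuron winner-take-all network fail. Competition can be read as Bayesian inference, as in SoftHebb. The proof's main ingredient is a running average of past posteriors, taken at a rate between those of the two kinds of synapse. The results cover non-negative similarity matching and competitive learning with a conscience.

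## 1 Introduction

Hebbian plasticity is a positive feedback, since a neuron that responds to an input becomes more likely to respond to it again. Many models of unsupervised learning oppose it with plastic inhibition or adaptive thresholds (DeSieno, 1988; Földiák, 1990). The two kinds of plasticity then pull in opposite directions, and it is not clear that learning settles.

**Hebbian/anti-Hebbian networks.** The best-studied example is similarity matching (Pehlevan & Chklovskii, 2014; Pehlevan et al., 2018; Obeid et al., 2019). Given an input $x$, a layer of $K$ neurons finds the activity

$$y\in\arg\max_{y\in\mathcal Y}\ \Big\{y^\top Wx-\tfrac12y^\top My-\Phi(y)\Big\},\tag{1}$$

and then changes its synapses by

$$\Delta W=\eta_t\,(yx^\top-W),\qquad \Delta M=\alpha\eta_t\,(yy^\top-M).\tag{2}$$

The set $\mathcal Y$ and the penalty $\Phi$ determine the nonlinearity, which may be linear, rectified, sparse or winner-take-all (WTA). The number $\alpha$ is the speed of inhibitory plasticity relative to excitatory plasticity.

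**What is known about their convergence.** Luther et al. (2019) found empirically that nonlinear networks of this kind can converge when inhibitory plasticity is the faster one, and may fail in the opposite case. Pehlevan & Chklovskii (2019) noted that no convergence proof existed in the online setting, even for linear neurons.

Most of the theory concerns the averaged differential equation. For linear neurons, Pehlevan et al. (2018) showed that the principal subspace is locally stable for all spectra with an eigengap exactly when $\alpha\ge1$. Centorrino et al. (2025) treated the limit $\alpha\to\infty$. Lipshutz & Lipshutz (2026) proved global stability at $\alpha=1$, and named unequal rates, online guarantees and non-negative networks as further targets. For smooth descent-ascent flows, Seung (2019) constructed an energy that decreases under a relative convexity condition.

General results on stochastic descent-ascent require Lipschitz gradients and a ratio of step sizes that grows with a condition number (Lin et al., 2020). That condition number can diverge as competition becomes hard.

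**Competition as Bayesian inference.** Moraitis et al. (2021), building on Nessler et al. (2013), read a soft WTA layer as computing the posterior of a mixture of exponentials. In their SoftHebb framework, Hebbian plasticity reduces a loss that the network never evaluates, and hard WTA is the case of zero temperature. Their competition is fixed. The same reading applies to competition that is itself learned. By convexity, each posterior supplies an affine lower bound on the log-evidence, at every temperature.

**Necessity for a different Lyapunov function.** With plastic inhibition, some synapses raise the log-evidence and others lower it. Seung's energy compensates for this with a term that is quadratic in the mean updates. Under hard competition, however, the mean updates are discontinuous and need not become small. We need a function that does not differentiate the neuronal responses.

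**Our contributions.** We construct such a function from an average of past posteriors. It gives a finite-sample bound and almost sure convergence whenever the rates are correctly ordered (Theorem 2.6). Each synapse may have its own rate, each update uses one example, and no smoothness is assumed. We show that the ordering is necessary (Theorem 2.7). For soft competition we also obtain a single limit point and avoidance of strict saddles (Theorem 2.8). The general guarantee concerns equilibria, which need not be global optima.

Several ingredients have precedents. Averaged evidence bounds underlie incremental and online EM (Neal & Hinton, 1998; Cappé & Moulines, 2009). Adding a tracking error to an objective is common in single-timescale stochastic optimization (Ghadimi et al., 2020). Our intermediate average plays a role similar to a multiplier of Zames & Falb (1968).

## 2 Theoretical Results

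**Overview of the derivation.** We first describe competition as inference, and then define the plasticity rule and its equilibria. Next we introduce the trailing posterior and show that its cost, plus a tracking error, decreases. Convergence follows from this. Finally, we show what happens when the rates are reversed. Proofs are in the Methods section. All norms are Euclidean or Frobenius.

**Definition 2.1 (The competitive network).** The inputs $x_0,x_1,\dots$ are i.i.d. vectors with $\|x_t\|\le R$. Activity patterns $y$ lie in a compact set $\mathcal Y\subset\mathbb R^K$, which carries a prior probability measure $\nu$. The weights $\theta\in\mathbb R^m$ define a *drive* $u(\theta;x,y)$ that is convex in $\theta$. Both $u$ and $\nabla_\theta u$ are jointly continuous.

At temperature $T>0$, the network responds according to the posterior

$$Q_\theta(dy\mid x)\propto e^{u(\theta;x,y)/T}\,\nu(dy).$$

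At $T=0$, it responds with a maximizer of $u$, with ties broken in any measurable way. The mean *log-evidence* is the convex function

$$g(\theta)=\begin{cases}\mathbb E_x\,T\log\int e^{u(\theta;x,y)/T}\,\nu(dy),&T>0,\\[2pt] \mathbb E_x\max_{y\in\mathcal Y}u(\theta;x,y),&T=0.\end{cases}$$

One-hot patterns and a linear drive give a softmax WTA layer.

At time $t$ the network produces the plasticity signal $\hat p_t=\nabla_\theta u(\theta_t;x_t,y_t)$. We also allow a rate-based version, in which this vector is replaced by its posterior mean. Write $\mathbb E_t$ for expectation given everything before $x_t$, and let $p_t=\mathbb E_t\hat p_t$.

**Lemma 2.2 (Each posterior bounds the evidence).** *For every $T\ge0$ and every $\theta$,*

$$\ell_t(\theta):=g(\theta_t)+\langle p_t,\theta-\theta_t\rangle\le g(\theta).$$

### 2.1 A local rule with two kinds of synapse

**Definition 2.3 (The plasticity rule).** Synapse $j$ has a rate $a_j>0$ and a sign $\sigma_j$. It is *Hebbian* if $\sigma_j=1$ and *anti-Hebbian* if $\sigma_j=-1$. Both kinds are present. Starting from a fixed $\theta_0$, the weights change by

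$$\boxed{\ \theta_{t+1,j}-\theta_{t,j}=a_j\eta_t\,\big(\sigma_j\hat p_{t,j}-\theta_{t,j}\big).\ }\tag{3}$$

The steps $\eta_t>0$ are deterministic and non-increasing, with $a_j\eta_t\le1$. The run is *$B$-bounded* if, almost surely, $\|\theta_t\|\le B$ and $\|\hat p_t\|\le B$ for all $t$.

Section 3 verifies boundedness for specific networks. We write $S=\operatorname{diag}(\sigma_j)$, $A=\operatorname{diag}(a_j)$, and

$$a_H=\max_{\sigma_j=1}a_j,\qquad a_I=\min_{\sigma_j=-1}a_j.$$

Rule (3) performs stochastic descent in the Hebbian weights, and ascent in the anti-Hebbian weights, on

$$f(\theta)=\tfrac12\langle\theta,S\theta\rangle-g(\theta).$$

**Definition 2.4 (Equilibria and their defect).** The weights $\theta$ are an *equilibrium* if $S\theta\in\partial g(\theta)$. Their *defect* is

$$D(\theta)=\sup_{z\in\mathbb R^m}\Big\{\langle S\theta,z\rangle-g(\theta+z)+g(\theta)-\tfrac12\|z\|^2\Big\}.$$

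At an equilibrium the mean update vanishes, with ties split suitably if $T=0$. The defect is non-negative and lower semicontinuous. By convexity of $g$, it vanishes exactly at equilibria.

If $\nabla g$ is $\Lambda$-Lipschitz, then $\|\nabla f(\theta)\|^2\le2(1+\Lambda)D(\theta)$. In general, the maximizing $z$ satisfies

$$\|z\|^2\le2D(\theta),\qquad S\theta-z\in\partial g(\theta+z).$$

A small defect therefore places $\theta$ near a nearly stationary point. This is the usual criterion in nonsmooth optimization (Davis & Drusvyatskiy, 2019).

Equilibria also have a meaning in terms of responses. Suppose that the drive is *affine*, $u=\langle\theta,\psi(x,y)\rangle-\Phi(y)$. Assign to any response rule $Q$ the cost

$$\mathcal C(Q)=\mathbb E_Q\Phi(y)+T\,\mathbb E_x\mathrm{KL}\big(Q(\cdot\mid x)\,\|\,\nu\big)-\tfrac12\sum_j\sigma_j\,(\mathbb E_Q\psi_j)^2,\tag{4}$$

omitting the middle term at $T=0$. An equilibrium response minimizes the first two terms plus the linearization of the third. It is thus a stationary point of $\mathcal C$, and its cost equals $f(\theta)$.

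### 2.2 The trailing posterior

Assume $a_H\le a_I$. The rule is unchanged if we divide all rates by $\sqrt{a_Ha_I}$ and multiply all steps by that number. We may therefore assume

$$a_H\le1\le a_I,$$

with both inequalities strict if $a_H<a_I$. With this normalization, put

$$\underline a=\min_ja_j,\qquad \bar a=\max_ja_j,\qquad \delta=\min\big(\{1\}\cup\{|a_j-1|:a_j\ne1\}\big).$$

Now average the evidence bounds at rate one:

$$\bar\ell_0=\ell_0,\qquad \bar\ell_{t+1}=(1-\eta_t)\bar\ell_t+\eta_t\ell_t.$$

We call the same average of the past response rules the *trailing posterior*. It is used only in the analysis, and the network does not compute it.

The function $\bar\ell_t$ is affine and lies below $g$. Let $q_t$ be its slope, and define

$$G_t=g(\theta_t)-\bar\ell_t(\theta_t)\ge0,\qquad r_t=S\theta_t-q_t.$$

Here $G_t$ measures how outdated the trailing posterior is, and $r_t$ measures how far the weights are from its statistics. Substituting $g\ge\bar\ell_t$ into Definition 2.4 gives

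$$D(\theta_t)\le G_t+\tfrac12\|r_t\|^2.\tag{5}$$

Our Lyapunov function is

$$\boxed{\ V_t=-\bar\ell_t(0)-\tfrac12\langle q_t,Sq_t\rangle+\sum_{j:\,a_j\ne1}\frac{r_{t,j}^2}{2|a_j-1|}.\ }\tag{6}$$

For an affine drive at $T=0$, its first two terms are exactly the cost (4) of the trailing posterior.

Let $r_t^{=}$ collect the coordinates of $r_t$ with $a_j=1$, and let $r_t^{\ne}$ collect the others. If $a_H<a_I$, then $r_t^{=}$ is empty.

**Theorem 2.5 (Descent of the trailing cost).** *Every $B$-bounded run with $a_H\le a_I$ satisfies*

$$\mathbb E_tV_{t+1}\le V_t-\eta_t\big(G_t+\underline a\,\|r_t^{\ne}\|^2\big)+2B\eta_t\|r_t^{=}\|+\frac{10\,\bar a^2B^2}{\delta}\,\eta_t^2.$$

The reason is a cancellation at each synapse. The mismatch $r_{t,j}$ perturbs the trailing cost by a term proportional to $\sigma_j$. The tracking error changes by the same term, with $\operatorname{sign}(a_j-1)$ in place of $\sigma_j$. Under the assumed ordering, these two signs are opposite.

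### 2.3 Convergence without separation of timescales

**Theorem 2.6 (Convergence of the online rule).** *Consider a $B$-bounded run with $a_H\le a_I$, at any temperature $T\ge0$. Set $\kappa=2$ if $a_H<a_I$, and $\kappa=3/2$ if $a_H=a_I$.*

*(a) There is a constant $C$, depending only on $\underline a$, $\bar a$ and $\delta$, such that for all $n$,*

$$\sum_{t<n}\eta_t\,\mathbb ED(\theta_t)\le CB^2\Big(1+\sum_{t<n}\eta_t^\kappa\Big).$$

*In particular, if $a_H<a_I$ and $\eta_t=1/(\bar a\sqrt n)$, then*

$$\frac1n\sum_{t<n}\mathbb ED(\theta_t)\le\frac{22\,\bar a}{\underline a\,\delta}\cdot\frac{B^2}{\sqrt n}.$$

*If $a_H=a_I$, the step $n^{-2/3}/\bar a$ gives an average defect of $O(B^2n^{-1/3})$.*

*(b) If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^\kappa<\infty$, then almost surely $D(\theta_t)\to0$, every limit point of $(\theta_t)$ is an equilibrium, and $f(\theta_t)$ converges.*

The bound does not involve the temperature. The input dimension and the number of neurons enter only through $B$.

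### 2.4 The ordering of the rates is necessary

Consider the similarity matching network (2) with two WTA neurons. Thus $\mathcal Y=\{e_1,e_2\}$, the prior is uniform, and the drive is the expression in (1) with $\Phi=0$.

**Theorem 2.7 (Slower inhibition can prevent convergence).** *Let $0<\alpha<1$, and let the input be the constant scalar $x=\sqrt{1+\alpha}/2$. The network has exactly one equilibrium.*

*(a) At $T=0$, with one winner per step and $\sum_t\eta_t=\infty$, no trajectory converges to it.*

*(b) Let $0<T<(1-\alpha)/(8+8\alpha)$, and use rate-based responses with sufficiently small $\eta_0$. Then no trajectory converges to it unless initially $W_1=W_2$ and $M_{11}=M_{22}$.*

In this example the cost (4) is strictly convex, so the failure is caused by the rates alone.

### 2.5 Soft competition selects a single equilibrium

Call an equilibrium a *strict saddle* if the Hessian of $\theta\mapsto\mathcal C(Q_\theta)$ has a negative eigenvalue there.

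**Theorem 2.8 (The limit of a soft network).** *Let the drive be affine, $T>0$ and $a_H<a_I$. Let $\eta_t=\eta_0(t+1)^{-\gamma}$ with $3/4<\gamma\le1$. Then $\theta_t$ converges almost surely to one equilibrium. If the patterns $y_t$ are sampled from the posterior, each strict saddle is the limit with probability zero.*

The first statement does not require isolated equilibria. If there are at most countably many strict saddles, the second shows that all of them are avoided almost surely.

## 3 Results for Specific Networks

### 3.1 Similarity matching

Take $\theta=(W,-M/\sqrt2)$ and $\psi=(yx^\top,yy^\top/\sqrt2)$. Give the first block sign $+1$ and rate $1$, and the second block sign $-1$ and rate $\alpha$. The affine drive is then the expression in (1), and rule (3) is rule (2). Up to a constant, the last term of the cost (4) is

$$\tfrac14\,\mathbb E\big(x^\top x'-y^\top y'\big)^2,$$

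where $(x',y')$ is an independent copy of $(x,y)$.

If $\mathcal Y$ is compact, boundedness is immediate, because $W_t$ and $M_t$ are averages of bounded matrices. Linear and rectified neurons need an argument. As in the normalization analysis of SoftHebb, we follow the squared norms of the weights.

**Theorem 3.1 (The rule bounds its own weights).** *Let $\alpha\ge1$ and $M_0\succeq0$. Suppose that a trajectory of (2) satisfies, for some $\lambda>0$ and all $t$,*

$$y_t^\top M_ty_t\le y_t^\top W_tx_t,\qquad \lambda\|y_t\|\le R\|W_t\|.\tag{7}$$

*If $\eta_0\le\lambda^4/(4\alpha KR^8)$, then $\sup_t\|W_t\|$ is bounded in terms of $\alpha$, $K$, $R$, $\|W_0\|$ and $\|M_0\|$ only. If instead $\eta_t\to0$, it is bounded by a constant that also depends on $\lambda$ and on the steps.*

**Corollary 3.2 (Online similarity matching converges).** *For every $\alpha\ge1$ and every bounded input distribution, the conclusions of Theorem 2.6 hold for rule (2) in both of the following cases.*

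*(a) Saturating neurons: $\mathcal Y$ is compact, $\Phi$ is continuous, and $T\ge0$.*

*(b) Leaky neurons: $T=0$, the set $\mathcal Y\ni0$ is closed and convex, and $\Phi=\frac\lambda2\|y\|^2+\Phi_0$. Here $\lambda>0$, and $\Phi_0$ is convex, continuous and minimized at $0$. We take $M_0\succeq0$ and steps as in Theorem 3.1.*

*Without a leak, that is, in (b) with $\lambda=0$, $M_0\succ0$ and $\alpha\eta_t<1$, the conclusion of Theorem 2.6(b) holds almost surely on the event $\inf_t\lambda_{\min}(M_t)>0$.*

Case (b) includes non-negative and sparse similarity matching with an arbitrarily small leak. For WTA neurons with $\|W_0\|\le R$ and $\|M_0\|\le1$, case (a) holds with $B^2=R^2+\frac12$. The guarantee is then independent of the width of the layer.

### 3.2 Competitive learning with a conscience

Consider the conscience mechanism of DeSieno (1988), in the form where the biased winner drives both updates. Neuron $k$ stores a prototype $w_k$ and a win frequency $\pi_k$. The winner minimizes $\frac12\|x-w_k\|^2+\chi\pi_k$, where $\chi>0$. The updates are

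$$\Delta w_k=\eta_t\,y_k(x-w_k),\qquad \Delta\pi_k=\alpha\eta_t\,(y_k-\pi_k).$$

Initially $\|w_k\|\le R$ and $\pi$ is a probability vector.

**Corollary 3.3 (Joint convergence of prototypes and biases).** *For every $\alpha\ge1$ and $\chi>0$, Theorem 2.6 holds with $B^2=KR^2+\chi$. At every equilibrium, with ties split suitably, $\pi_k$ is the probability that neuron $k$ wins, each active prototype is the centroid of its inputs, and*

$$|\pi_k-1/K|\le2R^2/\chi.$$

The required ratio of rates does not grow with the strength $\chi$ of the balancing.

### 3.3 Structured and deep networks

Let the neurons form any graph, with some of them clamped to the input. Suppose that edge $e=(i,k)$ contributes $\sigma_ec_ew_e\,y_iy_k$ to the drive, where $c_e>0$, and learns by $\Delta w_e=a_e\eta_t(y_iy_k-w_e)$.

This is rule (3) with $\theta_e=\sigma_e\sqrt{c_e}\,w_e$ and $\psi_e=\sqrt{c_e}\,y_iy_k$. With bounded activities the run is bounded. Theorem 2.6 therefore applies to networks like those of Obeid et al. (2019), with all layers learning simultaneously, provided that inference returns the joint maximizer or the joint posterior.

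## 4 Methods

### 4.1 Proofs of theoretical results

**Proof of Lemma 2.2.** Fix $x$, and put $d(y)=u(\theta;x,y)-u(\theta_t;x,y)$. Let $Q$ be the response at $\theta_t$. For $T>0$, moving from $\theta_t$ to $\theta$ changes the log-evidence of $x$ by

$$T\log\mathbb E_Qe^{d/T}\ge\mathbb E_Qd.$$

For $T=0$, the change is also at least $\mathbb E_Qd$, because $Q$ is supported on maximizers at $\theta_t$. Convexity gives $d(y)\ge\langle\nabla_\theta u(\theta_t;x,y),\theta-\theta_t\rangle$. Averaging over $x$ proves the lemma. ∎

**Proof of Theorem 2.5.** Drop the index $t$, and put $v=p-q$ and $\xi=\hat p-p$, so that $\mathbb E_t\xi=0$. Since $\eta\le1$, the vector $q$ is a convex combination of the vectors $p_s$. Hence $\|q\|\le B$, $\|v\|\le2B$ and $\|r\|\le2B$.

1. The affine function $\ell-\bar\ell$ has slope $v$ and takes the value $G$ at $\theta$. Its value at $0$ is therefore $G-\langle v,\theta\rangle$. So the first term of (6) changes by
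$$-\eta G+\eta\langle\theta,v\rangle.$$

2. Since $\Delta q=\eta v$, the second term changes by
$$-\eta\langle Sq,v\rangle-\tfrac12\eta^2\langle v,Sv\rangle.$$
As $\theta-Sq=Sr$, the first two terms together change by at most
$$-\eta G+\eta\sum_j\sigma_jr_jv_j+2B^2\eta^2.\tag{8}$$

3. Rule (3) gives $\Delta(S\theta)=\eta A(\hat p-S\theta)=\eta A(\xi+v-r)$. Therefore
$$\Delta r=\eta\big[(A-I)v-Ar+A\xi\big].\tag{9}$$
Also $\|\Delta r\|\le\|\Delta\theta\|+\|\Delta q\|\le4\bar aB\eta$. The expected change of the third term of (6) is thus at most
$$\eta\sum_{a_j\ne1}\Big[\operatorname{sign}(a_j-1)\,r_jv_j-\frac{a_j}{|a_j-1|}\,r_j^2\Big]+\frac{8\bar a^2B^2}{\delta}\eta^2.\tag{10}$$

4. If $a_j\ne1$, then $\operatorname{sign}(a_j-1)=-\sigma_j$. The corresponding products $r_jv_j$ in (8) and (10) cancel. Those with $a_j=1$ contribute at most $2B\eta\|r^{=}\|$.

Finally, $a_j/|a_j-1|\ge\min(a_j,1)\ge\underline a$. Adding (8) and (10) proves the theorem. ∎

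**Proof of Theorem 2.6.** We proceed in four steps.

1. *The range of $V_t$.* By Lemma 2.2, $g$ has a subgradient of norm at most $B$ at every iterate. Hence
$$|g(\theta_s)-g(\theta_t)|\le B\|\theta_s-\theta_t\|\le2B^2.\tag{11}$$
It follows that $|\ell_s(0)-g(\theta_0)|\le3B^2$ and $g(\theta_t)-\ell_s(\theta_t)\le4B^2$. Averaging over $s$ gives $G_t\le4B^2$ and
$$|V_t+g(\theta_0)|\le3B^2+\tfrac12B^2+2B^2/\delta\le6B^2/\delta.$$

2. *Summing the descent.* Put $Z_t=G_t+\|r_t\|^2$, so that $D(\theta_t)\le Z_t$ by (5). Using $\underline a\le1$ and $\|r_t^=\|^2\le2B\|r_t^=\|$, Theorem 2.5 gives
$$\underline a\sum_{t<n}\eta_t\,\mathbb EZ_t\le\frac{B^2}{\delta}\Big(12+10\bar a^2\sum_{t<n}\eta_t^2\Big)+4B\sum_{t<n}\eta_t\,\mathbb E\|r_t^=\|.\tag{12}$$
If $a_H<a_I$, the last sum vanishes. This proves (a) in that case, including the explicit constant.

3. *Equal rates.* By (9), $r^=_{t+1}=(1-\eta_t)r_t^=+\eta_t\xi_t^=$. Define $c_t>0$ by
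$$c_t^2=\eta_t+\mathbb E\|r_t^=\|^2/B^2.$$
Since $\mathbb E_t\|\xi_t\|^2\le B^2$ and $\eta_{t+1}\le\eta_t$, we have $c_{t+1}^2\le(1-\eta_t)c_t^2+2\eta_t^2$. Using $c_t\ge\sqrt{\eta_t}$,
$$c_{t+1}\le c_t+\frac{c_{t+1}^2-c_t^2}{2c_t}\le c_t-\tfrac12\eta_tc_t+\eta_t^{3/2}.$$
As $c_0^2\le5$, summation yields
$$\sum_{t<n}\eta_t\,\mathbb E\|r_t^=\|\le2B\Big(\sqrt5+\sum_{t<n}\eta_t^{3/2}\Big).$$
Inserting this into (12), and using $\eta_t^2\le\eta_t^{3/2}$, completes (a).

4. *Almost sure convergence.* Under the assumptions of (b), steps 2 and 3 show that $\sum_t\eta_tZ_t$ and $\sum_t\eta_t\|r_t^=\|$ are almost surely finite. By (11) and the definition of $\bar\ell_{t+1}$,
$$|G_{t+1}-G_t|\le2B\|\theta_{t+1}-\theta_t\|+\eta_tG_t.$$
Together with the bound on $\Delta r$, this gives $|Z_{t+1}-Z_t|\le C'\eta_t$ for a constant $C'$. Hence
$$|Z_{t+1}^2-Z_t^2|\le C'\eta_t(2Z_t+C'\eta_t),$$
which is summable. So $Z_t$ converges, and its limit is zero because $\sum_t\eta_t=\infty$. Thus $D(\theta_t)\to0$. By lower semicontinuity, every limit point is an equilibrium.

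It remains to show that $f(\theta_t)$ converges. The theorem of Robbins & Siegmund (1971) states that a non-negative adapted process $U_t$ converges almost surely if $\mathbb E_tU_{t+1}\le U_t+b_t$, where the adapted terms $b_t\ge0$ are almost surely summable. Applied to $V_t$ plus a constant, it shows that $V_t$ converges. Substituting $q_t=S\theta_t-r_t$ into (6) gives

$$V_t=f(\theta_t)+G_t-\tfrac12\langle r_t,Sr_t\rangle+\sum_{a_j\ne1}\frac{r_{t,j}^2}{2|a_j-1|}.$$

Since $Z_t\to0$, the sequence $f(\theta_t)$ has the same limit. ∎

**Proof of Theorem 2.7.** Put $\omega=x(W_1-W_2)$, $\mu=(M_{11}-M_{22})/2$ and $s=y_1-y_2$. The difference between the two drives is $d=\omega-\mu$, and

$$\Delta\omega=\eta(x^2s-\omega),\qquad \Delta\mu=\alpha\eta(s/2-\mu).\tag{13}$$

Every mean response satisfies $sd\ge0$. At an equilibrium, $d=(x^2-\frac12)s$ with $x^2<\frac12$. Hence $s=\omega=\mu=0$, which determines $W_1=W_2=x/2$ and $M=I/2$. These weights are indeed an equilibrium.

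(a) Here $s_t=\pm1$ and $s_td_t=|d_t|$. Since $x^2-\alpha/2=(1-\alpha)/4$,

$$|d_{t+1}|\ge s_td_{t+1}\ge|d_t|+\eta_t\Big(\frac{1-\alpha}4-|\omega_t|-|\mu_t|\Big).$$

If $(\omega_t,\mu_t)\to0$, this forces $|d_t|\to\infty$, a contradiction.

(b) Here $s=\tanh(\beta d)$ with $\beta=1/(2T)$. Write (13) as $\Delta z=\eta F(z)$, where $z=(\omega,\mu)$. The Jacobian $J$ of $F$ at $0$ satisfies

$$\operatorname{tr}J=\frac{\beta(1-\alpha)}4-1-\alpha>0,\qquad \det J=\alpha\Big(1+\frac{\beta(1-\alpha)}4\Big)>0.$$

Both eigenvalues have positive real part, so there is a matrix $P\succ0$ with $J^\top P+PJ=I$. Near $0$, one step changes $z^\top Pz$ by at least $\eta(\|z\|^2-o(\|z\|^2))\ge0$. A trajectory can therefore converge to $0$ only by reaching it exactly.

The map $F$ is globally Lipschitz, say with constant $L$. If $\eta_0L<1$, then $\|z_{t+1}\|\ge(1-\eta_tL)\|z_t\|$. So a nonzero state never reaches $0$. ∎

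**Proof of Theorem 2.8.** Each weight is an average of bounded numbers, so the run is bounded.

The function $g$ is real analytic. Indeed, for complex $\theta$ with $\|\operatorname{Im}\theta\|\sup\|\psi\|<T$, the real part of $\int e^{u/T}d\nu$ is bounded away from zero, uniformly in $x$ and locally uniformly in $\theta$. Its logarithm is therefore holomorphic and locally bounded, and so is the expectation over $x$.

Write

$$H=\nabla^2g\succeq0,\qquad e=\nabla g-S\theta,\qquad F=ASe.$$

The rule becomes $\Delta\theta_t=\eta_t(F(\theta_t)+\zeta_t)$, where $\zeta_t=AS\xi_t$ are bounded martingale differences.

*A smooth energy.* Following Seung (2019), set $E=f-\frac12\langle e,F\rangle$. Then $\nabla E=(A-I)e-HF$. With the normalized rates,

$$\langle\nabla E,F\rangle=-\langle F,HF\rangle-\sum_ja_j|a_j-1|e_j^2\le-c\|F\|^2,\qquad \|\nabla E\|\le C\|F\|.$$

Below, the positive constants $c$ and $C$ may depend on the trajectory.

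*A single limit.* We adapt the Łojasiewicz argument for stochastic gradient search (Tadić, 2015). Choose $b$ with $1-\gamma<b<\gamma-\frac12$. The martingale $\sum_ss^b\eta_s\zeta_s$ is bounded in $L^2$, so it converges almost surely. Summation by parts then gives

$$\varepsilon_t:=\sum_{s\ge t}\eta_s\zeta_s=O(t^{-b}).$$

The corrected weights $\vartheta_t=\theta_t+\varepsilon_t$ satisfy $\Delta\vartheta_t=\eta_tF(\theta_t)$. Put $F_t=\|F(\theta_t)\|$. For large $t$, Taylor's formula and Young's inequality give

$$E(\vartheta_{t+1})\le E(\vartheta_t)-c\eta_tF_t^2+C\eta_tt^{-2b}.$$

Let $d_t=C\sum_{s\ge t}\eta_ss^{-2b}=O(t^{1-\gamma-2b})$. The bounded sequence $E(\vartheta_t)+d_t$ eventually decreases, to a limit $E_\infty$. Its excess $\Gamma_t$ over that limit satisfies $\Gamma_t-\Gamma_{t+1}\ge c\eta_tF_t^2$.

The inequality of Łojasiewicz (1965) gives, on any compact set and wherever $E$ is close enough to $E_\infty$,

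$$|E-E_\infty|^\rho\le C\|\nabla E\|$$

for all $\rho<1$ sufficiently close to $1$. Since $\gamma+2b-1>b$, we can choose such a $\rho$ with $d_t^\rho=O(t^{-b})$. Then $\Gamma_t^\rho\le C(F_t+t^{-b})$. For large $t$ with $F_t>t^{-b}$, concavity yields

$$\Gamma_t^{1-\rho}-\Gamma_{t+1}^{1-\rho}\ge(1-\rho)\frac{\Gamma_t-\Gamma_{t+1}}{\Gamma_t^\rho}\ge c\,\eta_tF_t.$$

The other indices contribute at most $\sum_t\eta_tt^{-b}<\infty$. Hence $\sum_t\eta_tF_t<\infty$, so $\vartheta_t$ and $\theta_t$ converge. The limit is an equilibrium by Theorem 2.6.

*Strict saddles.* We use the following case of a theorem of Brandière & Duflo (1996). Let $F$ be $C^2$, let $\zeta_t$ be bounded martingale differences, and let the steps be as above. Suppose that $F(\theta_*)=0$ and that its Jacobian there has an eigenvalue with positive real part. Let $\Pi$ be the spectral projection for all such eigenvalues. If $\liminf_t\mathbb E_t\|\Pi\zeta_t\|>0$ on the event $\theta_t\to\theta_*$, then this event has probability zero.

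In our setting,

$$\mathcal C(Q_\theta)=\langle\theta,\nabla g\rangle-g-\tfrac12\langle\nabla g,S\nabla g\rangle.$$

Its Hessian at an equilibrium is $H-HSH$. At a strict saddle, therefore, $H^{1/2}SH^{1/2}$ has an eigenvalue greater than $1$.

For $\tau\ge0$, let $S_\tau=(I+\tau A^{-1})^{-1}S$. The largest eigenvalue of $H^{1/2}S_\tau H^{1/2}$ is continuous in $\tau$ and tends to zero, so it equals $1$ for some $\tau>0$. Then $S_\tau Hz=z$ for some $z\ne0$, that is, $A(SH-I)z=\tau z$. Thus the Jacobian $A(SH-I)$ has the positive eigenvalue $\tau$.

Let $l$ be a corresponding left eigenvector, and put $k=SAl$. Then $Hk=(A+\tau I)l\ne0$, so $\langle k,Hk\rangle>0$. Since $TH=\mathbb E_x\operatorname{Cov}_Q(\psi\mid x)$, sampling from the posterior gives

$$\mathbb E_t\langle l,\zeta_t\rangle^2\ge T\langle k,H(\theta_t)k\rangle.$$

This stays bounded away from zero if $\theta_t$ tends to the saddle. The noise is bounded and $\langle l,\zeta_t\rangle=\langle l,\Pi\zeta_t\rangle$, so the cited theorem applies. ∎

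### 4.2 Proofs for the specific networks

**Proof of Theorem 3.1.** The matrix $M_t$ remains positive semidefinite. Let primes denote values after one step. By (7) and $\alpha\ge1$,

$$\|M'\|^2\le(1-\alpha\eta)\|M\|^2+2\alpha\eta(1-\eta)\,y^\top Wx+\alpha^2\eta^2\|y\|^4,$$

$$\|W'\|^2\ge(1-2\eta)\|W\|^2+2\eta(1-\eta)\,y^\top Wx.$$

The cross terms cancel in $N=\|M\|^2-\alpha\|W\|^2$, and we obtain

$$N'\le(1-\alpha\eta)N+\alpha\eta\big(\|W\|^2+\alpha\eta\|y\|^4\big).$$

Fix $t$, and let $w=\max_{s\le t}\|W_s\|$. By (7) and the bound on the steps, $\alpha\eta_s\|y_s\|^4\le w^4/(4KR^4)$ for $s\le t$. Hence

$$\max_{s\le t}\|M_s\|^2\le\|M_0\|^2+(1+\alpha)w^2+\frac{w^4}{4KR^4}.\tag{14}$$

For a bound in the other direction, convexity gives $\|W'\|^2\le(1-\eta)\|W\|^2+\eta R^2\|y\|^2$. Thus $U=\|W\|^2-(R^2/\alpha)\operatorname{tr}M$ satisfies

$$U'\le(1-\eta)U+\eta R^2(1-1/\alpha)\operatorname{tr}M.$$

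It follows that

$$w^2\le\|W_0\|^2+R^2\max_{s\le t}\operatorname{tr}M_s\le\|W_0\|^2+R^2\sqrt K\max_{s\le t}\|M_s\|.$$

Squaring and inserting (14) gives

$$\tfrac12w^4\le2\|W_0\|^4+2KR^4\big(\|M_0\|^2+(1+\alpha)w^2\big),$$

which bounds $w$ independently of $t$.

If only $\eta_t\to0$ is assumed, note that (7) implies $\|W_{t+1}\|\le(1+R^2/\lambda)\|W_t\|$. The state is therefore deterministically bounded at the first time when the step is small enough. We apply the argument from that time on. ∎

**Proof of Corollary 3.2.** Case (a) was shown in Section 3.1.

In case (b), compare the maximizer $y$ with $(1-\epsilon)y\in\mathcal Y$. Since $\Phi_0((1-\epsilon)y)\le\Phi_0(y)$, letting $\epsilon\downarrow0$ gives

$$y^\top My+\lambda\|y\|^2\le y^\top Wx.$$

This implies (7). Theorem 3.1 bounds $\|W_t\|$ by a constant $w$. So at every iterate and every limit point, the response to every input has norm at most $Rw/\lambda$.

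Restrict $\mathcal Y$ to a ball of larger radius. This leaves the trajectory unchanged and places it in case (a). The original log-evidence is at least the restricted one everywhere, with equality at the iterates and their limit points. At those points, the original defect is therefore at most the restricted defect, and the values of $f$ agree. All conclusions transfer.

Without a leak, $M_t\succ0$, so the response is unique. On the stated event, (7) holds with $\inf_t\lambda_{\min}(M_t)$ in place of $\lambda$, and Theorem 3.1 applies to that trajectory. The trajectory then coincides with that of the network restricted to a sufficiently large ball of integer radius. These countably many restricted networks all satisfy Theorem 2.6(b) almost surely, and the conclusions transfer as before. ∎

**Proof of Corollary 3.3.** Take $\theta=(w_1,\dots,w_K,\beta)$ with $\beta=-\sqrt\chi\,\pi$, and

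$$u(\theta;x,e_k)=\tfrac12\sum_l\|w_l\|^2-\tfrac12\|x-w_k\|^2+\sqrt\chi\,\beta_k.$$

The first term does not affect the competition, and it makes $u$ convex in $\theta$. We have $\nabla_{w_l}u=w_l+y_l(x-w_l)$ and $\nabla_\beta u=\sqrt\chi\,y$. With Hebbian prototypes of rate $1$ and anti-Hebbian biases of rate $\alpha$, rule (3) is the conscience rule.

The prototypes remain in the ball of radius $R$, and $\pi$ remains a probability vector. This gives the stated $B$.

The equilibrium condition reads $\mathbb E[y_k(x-w_k)]=0$ and $\pi_k=\mathbb Ey_k$. A neuron $k$ with the largest frequency wins on some input $x$. Hence $\chi(\pi_k-\pi_l)\le\frac12\|x-w_l\|^2\le2R^2$ for every $l$. Since $1/K$ lies between the smallest and largest frequencies, the last claim follows. ∎

## 5 Discussion

We have determined which ratios of learning rates make online Hebbian/anti-Hebbian learning converge for all bounded competitive networks. Inhibition must adapt at least as fast as excitation, and no further separation is needed. Convexity of the log-evidence is what removes the need for smoothness. The proof uses only the evidence bound supplied by each response, and that bound survives at zero temperature.

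The results have several limits. They do not identify the equilibrium that is reached, and in particular they do not show that a linear network selects the principal subspace. Inference is assumed to be exact, which is a convex problem for a leaky layer but can be hard in general recurrent networks. For neurons with neither saturation nor leak, our conclusion is conditional on the lateral weights remaining nondegenerate. Lateral rules without decay, such as that of Földiák (1990), are not covered. Finally, we do not know whether the slower bound at equal rates is necessary.

For a designer of local learning systems, the condition is easy to check. It compares the forgetting rates of individual synapses, and it does not depend on the input spectrum or on the sharpness of the competition.

## References

Brandière, O. and Duflo, M. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'IHP, Probabilités et Statistiques*, 32(3), 1996.

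Cappé, O. and Moulines, E. On-line expectation-maximization algorithm for latent data models. *Journal of the Royal Statistical Society B*, 71(3), 2009.

Centorrino, V., Bullo, F., and Russo, G. Similarity matching networks: Hebbian learning and convergence over multiple time scales. arXiv:2506.06134, 2025.

Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

DeSieno, D. Adding a conscience to competitive learning. *IEEE International Conference on Neural Networks*, 1988.

Földiák, P. Forming sparse representations by local anti-Hebbian learning. *Biological Cybernetics*, 64(2), 1990.

Ghadimi, S., Ruszczyński, A., and Wang, M. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30(1), 2020.

Lin, T., Jin, C., and Jordan, M. I. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

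Lipshutz, D. and Lipshutz, R. J. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170, 2026.

Łojasiewicz, S. *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

Luther, K., Yang, R., and Seung, H. S. Unsupervised learning by a "softened" correlation game: duality and convergence. *Asilomar Conference on Signals, Systems, and Computers*, 2019.

Moraitis, T., Toichkin, D., Journé, A., Chua, Y., and Guo, Q. SoftHebb: Bayesian inference in unsupervised Hebbian soft winner-take-all networks. arXiv:2107.05747, 2021.

Neal, R. M. and Hinton, G. E. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

Nessler, B., Pfeiffer, M., Buesing, L., and Maass, W. Bayesian computation emerges in generic cortical microcircuits through spike-timing-dependent plasticity. *PLoS Computational Biology*, 9(4), 2013.

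Obeid, D., Ramambason, H., and Pehlevan, C. Structured and deep similarity matching via structured and deep Hebbian networks. *NeurIPS*, 2019.

Pehlevan, C. and Chklovskii, D. B. A Hebbian/anti-Hebbian network derived from online non-negative matrix factorization can cluster and discover sparse features. *Asilomar Conference on Signals, Systems, and Computers*, 2014.

Pehlevan, C. and Chklovskii, D. B. Neuroscience-inspired online unsupervised learning algorithms. arXiv:1908.01867, 2019.

Pehlevan, C., Sengupta, A. M., and Chklovskii, D. B. Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks? *Neural Computation*, 30(1), 2018.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

Seung, H. S. Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv preprint, 2019.

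Tadić, V. B. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications*, 125(5), 2015.

Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1), 1968.
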